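\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\viol}{\operatorname{viol}}

\title{Adversarial Long-Term Constraints Are Learnable\\ at Almost Every Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with adversarial rewards and $m$ adversarial long-term constraints. Against the best fixed strategy that is feasible on average, sublinear regret and sublinear violation cannot both be achieved. Known algorithms earn a $\rho/(1+\rho)$ fraction of this baseline, where $\rho$ is the feasibility margin.

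We show that an adversary can force a loss at only a bounded number of time scales. Cut an arbitrary sequence into campaigns of length about $2^k$, each with its own constraints and baseline. We give a black-box algorithm, for full or bandit feedback, that satisfies the constraints in each campaign. Beyond a burn-in, its per-round regret exceeds $\eps$ for only $O\big(\frac1\eps\log\frac{\log 2m}{\rho\eps}\big)$ values of $k$, however long the sequence is. This count is optimal up to a constant factor when $m\ge1/\eps$. Versions of the guarantee hold together with the usual best-of-both-worlds bounds, and without a strictly feasible strategy.

As an application, we consider arbitrary large markets of constrained learners whose horizons are spread over enough scales. For any fixed accuracy, almost all agents of every type have small regret after a number of rounds that is polylogarithmic in the number of agents. If the agents share a single campaign, producing such an outcome is PPAD-hard.
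\end{abstract}

\section{Introduction}

In online learning with \emph{long-term constraints}, a decision maker acts during a \emph{campaign} of $T$ rounds. In round $t$ it chooses $x_t$, earns $f_t(x_t)$, and incurs a vector $g_t(x_t)$ of $m$ costs. It wants $\sum_t g_t(x_t)\le0$ at the end, and a reward close to that of the best fixed strategy that meets the same requirement. The standard example is an advertiser with a budget, a return-on-investment (ROI) target, or quotas over groups of users.

Mannor, Tsitsiklis and Yu~\cite{MTY} proved that an adversary can make this goal unattainable. Later work therefore restricts the sequence, weakens the baseline, or accepts a competitive ratio. Castiglioni, Celli, Marchesi, Romano and Gatti~\cite{CCMRG} took the last route. If some strategy satisfies every constraint in every round with margin $\rho$, their algorithm earns a $\rho/(1+\rho)$ fraction of the baseline. It also has $\tilde O(\sqrt T)$ regret when the constraints are stochastic. For small $\rho$, the adversarial guarantee gives up almost all of the reward.

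The hard instances behind these results are timed to the campaign: the environment changes after a constant fraction of it has elapsed. A real market hosts campaigns that start at many different times and last from hours to years. We ask how many of them one sequence can defeat.

\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{\bf Reward in every campaign} & {\bf Scales with per-round} & \\
{\bf Algorithm} & Stochastic & Adversarial & {\bf regret above $\eps$} & {\bf Violation}\\
\midrule
\cite{CCMRG,BCC,BCCF} & $\OPT-\tilde O(\sqrt T)$ & $\frac{\rho}{1+\rho}\OPT-\tilde O(\sqrt T)$ & no bound & $\tilde O(\sqrt T)$\\[3pt]
Theorem~\ref{thm:main} & --- & $\frac{\rho}{1+\rho}\OPT-\eps T$ & $O\big(\frac1\eps\log\frac{\log 2m}{\rho\eps}\big)$ & $0$\\[3pt]
Theorem~\ref{thm:three} & $\OPT-\tilde O(\sqrt T)$ & $\frac{\rho}{1+\rho}\OPT-\tilde O(\sqrt T)$ & $O\big(\frac1\eps\log\frac{\log 2m\,\log N}{\rho\eps}\big)$ & $\tilde O(\sqrt T)$\\[3pt]
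Any (Theorem~\ref{thm:lower}) & & & $\Omega\big(\frac1\eps\log\frac{\log 2m}{\rho\eps}\big)$ & $\le\rho\eps T$\\
\bottomrule
\end{tabular}
\caption{Guarantees for campaigns of length $T$ inside a sequence of length $N$. Scales are counted on adversarial sequences, beyond a burn-in. The lower bound assumes $m\ge1/\eps$.}
\label{tab}
\end{table}

\subsection{Original contributions}

Say that a campaign has \emph{scale} $k$ if its length lies in $(2^{k-1},2^k]$. Our main result (Theorem~\ref{thm:main}) is that the adversary has a finite amount of regret to distribute among the scales. Every sequence with margin $\rho$ determines numbers $w_k\ge0$ with
\[
\sum_k w_k=O\Big(\log\frac{\log 2m}{\rho\eps}\Big).
\]
However the sequence is cut into campaigns of scale $k$, our algorithm satisfies the constraints in each of them and has per-round regret at most $w_k+\eps$. Regret is measured against the full baseline of~\cite{MTY}, recomputed in each campaign. The sum depends neither on the length of the sequence nor on the strategy set. The adversary may be adaptive and may observe all the campaigns.

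We prove a lower bound on the number of exceptional scales that matches in $\eps$, $\rho$ and $m$ simultaneously (Theorem~\ref{thm:lower}). We then add the new guarantee to an existing best-of-both-worlds algorithm while keeping its $\tilde O(\sqrt T)$ bounds (Theorem~\ref{thm:three} and Table~\ref{tab}). We also prove a version that needs no strictly feasible strategy (Theorem~\ref{thm:noslater}). It covers fairness constraints, for which~\cite{CCMRG} identified strict feasibility as the main obstacle.

Finally, we consider markets in which all agents learn at once. Known no-regret results there require the market to be stable, and recent work shows that the general problem is intractable. We show that diversity of horizons can replace stability. In an arbitrary large market, almost all agents of every type have small regret if their horizons are spread over enough scales (Theorem~\ref{thm:market}). With one common campaign, the same conclusion is PPAD-hard to reach (Theorem~\ref{thm:ppad}).

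The exceptional scales depend on the sequence. Our results therefore do not promise small regret for one campaign that is announced to the adversary, which~\cite{MTY} rules out. Moreover, average regret decreases only logarithmically with the range of horizons. Our lower bounds show that this is inherent.

\section{Related works}

\paragraph{Stochastic constraints.}
Regret and violation $\tilde O(\sqrt T)$ are attainable for i.i.d.\ constraints~\cite{YNW,CCMRG}, also without Slater's condition~\cite{BCCF,YLL}. Balseiro, Lu and Mirrokni~\cite{BLM} treat mixing and periodic inputs in resource allocation, with bounds that depend on the mixing time or the period.

\paragraph{Adversarial constraints.}
Competitive ratios were obtained for knapsack constraints in~\cite{ISSS} and for general constraints in~\cite{CCMRG}. The papers~\cite{BCC,BCCF} remove the need to know $\rho$. Sublinear regret is possible against baselines that are feasible in every round~\cite{SV}, are feasible on short windows~\cite{Neely,Liak}, or stay near a spending plan~\cite{plan,Brav}. Other bounds degrade with the amount of non-stationarity~\cite{truly}. Our analysis of a single campaign builds on the window guarantees of~\cite{Neely,Liak}, the block scheme of Mannor, Perchet and Stoltz~\cite{MPS}, and the recovery game of~\cite{CCMRG}.

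\paragraph{Guarantees for most values of a parameter.}
Young~\cite{Young} showed that paging algorithms beat their worst-case ratio for most cache sizes. Drucker~\cite{Drucker} and Qiao and Valiant~\cite{QV} showed that statistics of an arbitrary sequence can be predicted on a random window; see also~\cite{FKT}. Telescoping over time scales also underlies recent swap-regret algorithms~\cite{DDFG,PR}. We borrow the telescoping idea from these works. To our knowledge it has not been applied to the baseline of~\cite{MTY}.

\paragraph{Markets of constrained learners.}
Pacing dynamics converge under strong monotonicity~\cite{BG} or a dominance condition~\cite{AK}. Without such conditions, Gaitonde et al.~\cite{Gait} bound welfare and a weaker form of regret. Yang, Kumar and Kroer~\cite{YKK} give impossibility results for simultaneous no-regret bidding. Correlated equilibria with coupled constraints are PPAD-hard~\cite{BCCFa}. Theorem~\ref{thm:ppad} is in the spirit of these hardness results. We include it because it concerns exactly the guarantee of Theorem~\ref{thm:market}.

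\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$, and $\viol(v)=\max_i v_i^+$ for $v\in\mathbb R^m$. The symbol $\log$ denotes the binary logarithm.

There are $N$ rounds and an arbitrary strategy set $\cX$. In round $t$ the environment selects $f_t:\cX\to[0,1]$ and $g_t:\cX\to[-1,1]^m$. It may use the entire past, but not the learner's random draw in round $t$. It is \emph{oblivious} if the sequence is fixed in advance. After playing $x_t$, the learner observes $f_t$ and $g_t$ (full feedback), or only $f_t(x_t)$ and $g_t(x_t)$ (bandit feedback). For a distribution $\xi$ over $\cX$, called a \emph{mixture}, $f_t(\xi)$ and $g_t(\xi)$ denote expectations. All functions and suprema are assumed measurable.

\subsection{Campaigns, baselines and feasibility}

A \emph{campaign} is an interval $I\subseteq[N]$. The learner starts afresh in its first round and knows $T=|I|$. A \emph{schedule of scale $k$} is a fixed family $\cI$ of disjoint campaigns with lengths in $(2^{k-1},2^k]$. For a set of rounds $J$, let $F(J)=\sum_{t\in J}f_t(x_t)$ and $G(J)=\sum_{t\in J}g_t(x_t)$. The baseline, regret and violation of a campaign are
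\[
\OPT(I)=\sup\Big\{\sum_{t\in I}f_t(\xi):\sum_{t\in I}g_t(\xi)\le0\Big\},\quad R(I)=\OPT(I)-F(I),\quad V(I)=\max_iG_i(I),
\]
where $\sup\emptyset=-\infty$. Our upper bounds concern $\sum_{I\in\cI}R(I)^+$, so a gain in one campaign cannot offset a loss in another. We use the feasibility assumption of~\cite{CCMRG}, with a given $\rho\in(0,1]$.

\begin{condition}\label{cond:margin}
There is a mixture $\xi^\circ$ with $g_{t,i}(\xi^\circ)\le-\rho$ for all $t\in[N]$ and $i\in[m]$.
\end{condition}

The learner does not know $\xi^\circ$.

\subsection{Regret minimizers}

We access $\cX$ only through a \emph{primal regret minimizer} (RM). It is given $n\ge2$ and $\eta\in(0,1/2]$. It then faces $n$ adaptively chosen utilities $u_t=vf_t-\langle\lambda_t,g_t\rangle$, where $v\in\{0,1\}$ and $\lambda_t\ge0$, with values in a known interval of length $w$. We assume that, for some $\kappa\ge1$, with probability at least $1-\eta$,
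\begin{equation}\label{eq:rm}
\sup_\xi\sum_{t=1}^n\big(u_t(\xi)-u_t(x_t)\big)\le w\kappa\sqrt{n\ln(n/\eta)}.
\end{equation}
For finite $\cX$, Hedge gives $\kappa=O(\sqrt{\log|\cX|})$ with full feedback, and Exp3.P gives $\kappa=O(\sqrt{|\cX|\log|\cX|})$ with bandit feedback~\cite{CBL}.

On the dual side we use Hedge. With $d$ experts, payoffs in $[-a,a]$, and a rate tuned to $n$ steps, its regret on every prefix is at most $a\sqrt{2n\ln d}$~\cite{CBL}.

\section{A meta-algorithm with slow prices}

Algorithm~\ref{alg} takes an accuracy $\eps\in(0,1/2]$, a failure probability $\delta\in(0,1/2]$, and a bound $\Lambda\ge1$ on the dual prices. Except in Section~\ref{sec:noslater}, we set $\Lambda=8/(\rho\eps)$. Let
\[
\gamma=\frac{\eps}{40\Lambda},\qquad Q=\Big\lceil\frac{8\ln(m+1)}{\gamma^2}\Big\rceil,
\]
and let $\ell\ge2$ be the least integer such that $\kappa\sqrt{2n\ln n}+1\le\gamma n$ for all $n\ge\ell$. None of these parameters depends on $T$.

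\paragraph{Algorithm description.}
The campaign is split into $Q$ consecutive \emph{blocks}, each of length $\lfloor T/Q\rfloor$ or $b=\lceil T/Q\rceil$. Each block is split into \emph{cells} of length $\ell$. The last cell absorbs the remainder, so all cells have length in $[\ell,2\ell)$.

A block is a \emph{play block} if the algorithm has saved enough to cover any cost the block could bring. The price vector is then frozen for the whole block, and the primal RM restarts in every cell. Otherwise it is a \emph{recovery block}, in which the algorithm ignores rewards and builds up savings.

\begin{algorithm}[h]
\caption{\textsc{SlowPrices}$(T,\eps,\delta,\Lambda)$}\label{alg}
\begin{algorithmic}[1]
\State $S\gets0\in\mathbb R^m$; start Hedge $\mathcal H$ on the experts $0,\Lambda e_1,\dots,\Lambda e_m$, tuned to $Q$ steps
\For{each block $B$}
\If{$\max_iS_i\le-b$}\Comment{Play}
\State $\lambda_B\gets$ the mean of the current distribution of $\mathcal H$
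\State in each cell $C$ of $B$, run a new primal RM with $\eta=1/|C|$ on $f_t-\langle\lambda_B,g_t\rangle$
\State give $\mathcal H$ the payoff $\lambda\mapsto\langle\lambda,G(B)\rangle$
\Else\Comment{Recovery}
\State run a new Hedge on $[m]$ over $B$, with distributions $\mu_t$ and payoffs $g_t(x_t)$
\State choose $x_t$ by a new primal RM with $\eta=\delta/(2Q)$ on $-\langle\mu_t,g_t\rangle$
\EndIf
\State $S\gets S+G(B)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Burn-in.}
Our guarantees apply to scales $k\ge k_0$, where $k_0$ is defined in Appendix~\ref{app:main}. The length $2^{k_0}$ is polynomial in $\kappa$, $1/\rho$, $1/\eps$ and $\log(2m/\delta)$.

\begin{remark}[Why prices must move slowly]
Dual gradient methods with step size $1/\sqrt T$ and bounded prices have violation $\tilde O(\sqrt T)$ on every subinterval. Such methods fail at an unbounded number of scales. Let one strategy have reward $0$ and costs $(-\rho,-\rho)$. Let another have reward $1$ and costs that alternate between $(1,-1)$ and $(-1,1)$ every $L$ rounds. Then $\OPT(I)=T$ whenever $2L$ divides $T$. These methods play the second strategy at most $\frac{\rho}{1+\rho}L+\tilde O(\sqrt T)$ times per phase, so they have linear regret at every scale between $2L$ and $L^{1.9}$.
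\end{remark}

\section{Analysis with adversarial constraints}\label{sec:main}

The baseline $\OPT$ is neither subadditive nor superadditive over intervals. We work with a stronger baseline that is superadditive. It may change its mixture over time, paying $c=6\Lambda\ell$ for each constant piece.

\begin{definition}
A \emph{plan} $\pi$ on an interval $J$ assigns a mixture $\pi_t$ to each $t\in J$. Let $|\pi|$ be the number of maximal intervals on which it is constant. Set $U(\emptyset)=0$ and
\[
U(J)=\sup_\pi\Big[\sum_{t\in J}f_t(\pi_t)-\Lambda\viol\Big(\sum_{t\in J}g_t(\pi_t)\Big)-c|\pi|\Big].
\]
The \emph{gap} $\Gamma_q(I)\ge0$ is the maximum of $U(I)-\sum_BU(B)$ over partitions of $I$ into at most $q$ intervals $B$.
\end{definition}

The gap measures what a clairvoyant planner gains by moving resources between the blocks of a campaign. First, we show that the algorithm loses little more than this amount.

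\begin{lemma}\label{lem:one}
Assume Condition~\ref{cond:margin}. On a campaign $I$ of scale at least $k_0$, with probability at least $1-\delta$, Algorithm~\ref{alg} has $V(I)\le0$ and
\[
F(I)\ge\max\Big\{U(I)-\Gamma_Q(I),\ \frac{\rho}{1+\rho}\sup_\xi\sum_{t\in I}f_t(\xi)\Big\}-\frac{\eps T}2 .
\]
\end{lemma}

Next, we show that gaps cannot be large at many scales. Whenever they are large, a planner who may balance resources over $2^k$ rounds earns noticeably more than one restricted to much shorter periods. Since rewards are bounded, this can happen only a few times. The statement is deterministic.

\begin{lemma}\label{lem:pack}
Let $q\ge1$ and $M_q=\lceil\log(18q/\gamma)\rceil$, and let $k_1$ satisfy $2^{k_1-M_q}\ge c$. Every sequence determines numbers $w_k\ge0$ such that every schedule $\cI$ of scale $k\ge k_1$ satisfies
\[
\sum_{I\in\cI}\Gamma_q(I)\le\Big(w_k+\frac\eps{40}\Big)N.
\]
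Moreover, $\sum_{k\ge k_1}w_k\le(\Lambda+3)M_q$. Under Condition~\ref{cond:margin}, $\sum_{k\ge k_1}w_k\le3M_q$.
\end{lemma}

The two lemmas give our main result. Let $M=M_Q=O\big(\log\frac{\log2m}{\rho\eps}\big)$.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:margin}. The realized sequence determines numbers $w_k\ge0$ with $\sum_{k\ge k_0}w_k\le3M$ such that the following holds. If Algorithm~\ref{alg} is run on each campaign of a schedule $\cI$ of scale $k\ge k_0$, then, with probability at least $1-|\cI|\delta$,
\[
V(I)\le0\ \text{ for all }I\in\cI\qquad\text{and}\qquad\sum_{I\in\cI}R(I)^+\le(w_k+\eps)N.
\]
For an oblivious sequence, also $\E\sum_{I\in\cI}R(I)^+\le(w_k+\eps+\delta)N$. At most $3M/\eps$ scales have $w_k>\eps$.
\end{theorem}

In particular, a single campaign has small regret when its timing is unknown to the adversary.

\begin{corollary}\label{cor:random}
Let $n\ge2$ and $\eps=\delta=1/n$. Fix $n$ lengths, each at most $N/2$, with distinct scales at least $k_0$. Draw $T$ uniformly among them, and draw $I$ uniformly among the intervals of length $T$. On every oblivious sequence satisfying Condition~\ref{cond:margin},
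\[
\E\Big[\frac{R(I)^+}{T}\Big]=O\Big(\frac1n\log\frac{n\log2m}{\rho}\Big).
\]
If the sequence is drawn from a stationary process, the same bound holds for $I=[T]$.
\end{corollary}

For fixed $m$ and $\rho$ and $n=\Theta(\log N)$, the bound is $O(\log\log N/\log N)$. The statement about stationary processes needs neither mixing nor ergodicity.

\section{A matching lower bound}\label{sec:lower}

We build a sequence from $\Theta(1/\eps)$ independent opportunities, each worth $\Theta(\eps)$ per round and each operating at its own time scale. Using an opportunity creates a debt. The debt is normally repaid in the next phase, but occasionally the opportunity disappears first. We tune this risk so that an online learner gains nothing from the opportunity over a long range of horizons, while the baseline uses it only when it survives.

Let $\cI_k$ be the partition of $[N]$ into consecutive campaigns of length $2^k$.

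\begin{theorem}\label{thm:lower}
Let $\rho\le1/2$, $\eps\le1/160$ and $m\ge1/\eps$. There is a finite $\cX$ with the following property. Consider any algorithm with $\E V(I)^+\le\rho\eps|I|$ on all sufficiently long campaigns satisfying Condition~\ref{cond:margin}. For every $k_*$ there is an oblivious sequence satisfying Condition~\ref{cond:margin} on which
\[
\E\sum_{I\in\cI_k}R(I)>\eps N\qquad\text{for }\ \Omega\Big(\frac1\eps\log\frac{\log2m}{\rho\eps}\Big)\text{ scales }k\ge k_* .
\]
This holds even if the algorithm sees $f_t$ and $g_t$ before choosing $x_t$.
\end{theorem}

The factor $1/\eps$ is needed even in the simplest setting. The proof adapts the random tree construction of~\cite{QV}.

\begin{proposition}\label{prop:single}
Let $m=1$, $\rho=1/4$, $\cX=[0,1]$ and $\eps\le1/600$. For every algorithm with $\E V(I)^+=o(|I|)$ uniformly under Condition~\ref{cond:margin}, the conclusion of Theorem~\ref{thm:lower} holds for $\Omega(1/\eps)$ scales. The reward function is concave and the same in all rounds, and the constraints are affine.
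\end{proposition}

\section{How to keep the best-of-both-worlds guarantees}\label{sec:three}

Algorithm~\ref{alg} may lose $\eps T$ on stochastic inputs, where existing algorithms lose only $\tilde O(\sqrt T)$. We now combine it with any such algorithm. In this section the rewards are fixed in advance or i.i.d. The constraints are either fixed in advance, with a mixture that is feasible in every round, or i.i.d., with a mixture that is feasible in expectation.

\begin{condition}\label{cond:base}
There are a base algorithm, deterministic targets $a_t\in[0,1]$, and a number $E$ with the following property. When run on any fixed set $S\subseteq I$ of rounds, the base algorithm has $F(S)\ge\sum_{t\in S}a_t-E$ and $\viol(G(S))\le E$ with probability at least $1-\delta$.
\end{condition}

The targets need not be known. In their respective settings, the algorithms of~\cite{BCC,BCCF} satisfy the condition with $E=\tilde O(\sqrt T)$. If $\xi^*$ is the baseline mixture, then $a_t=\E f_t(\xi^*)$ in the stochastic case and $a_t=\frac{\rho}{1+\rho}f_t(\xi^*)$ in the adversarial case.

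The combined algorithm splits the campaign into $H=\lceil\eps^{-2}\ln T\rceil$ periods. In each period it gives a random set of cells to Algorithm~\ref{alg} and the remaining cells to the base algorithm. The share of Algorithm~\ref{alg} starts at $\tilde O(T^{-1/2})$ and grows only when that algorithm earns more. The update is the multiplicative rule of Sani, Neu and Lazaric~\cite{SNL}. Details are in Appendix~\ref{app:three}.

\begin{theorem}\label{thm:three}
Assume Condition~\ref{cond:base}, and let $T$ exceed a suitable polynomial in $\kappa$, $1/\rho$, $1/\eps$ and $\log(2m/\delta)$. With probability $1-O(H\delta)$, the combined algorithm has both of the following properties.
\begin{enumerate}
\item[(i)] $F(I)\ge\sum_{t\in I}a_t-\tilde O(E+\sqrt T)$ and $V(I)\le\tilde O(E+\sqrt T)$.
\item[(ii)] If the sequence is oblivious and satisfies Condition~\ref{cond:margin}, then $R(I)\le\Gamma_{HQ+1}(I)+6\eps T$.
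\end{enumerate}
Here $\tilde O$ hides factors polynomial in $\kappa$, $1/\rho$, $1/\eps$ and $\log(mT/\delta)$. When the bound in (ii) holds throughout a schedule of scale $k$, we have $\sum_{I\in\cI}R(I)^+\le(w_k+7\eps)N$, where $\sum_kw_k=O\big(\log\frac{\log2m\,\log N}{\rho\eps}\big)$.
\end{theorem}

Take $\eps=1/\log N$. One algorithm then keeps the known guarantees in every campaign, up to polylogarithmic factors, and has vanishing per-round regret at all but a vanishing fraction of the scales.

\section{How to do without a strictly feasible strategy}\label{sec:noslater}

We now drop every assumption on the sequence. Call a campaign \emph{feasible} if some mixture satisfies its constraints on average. The \emph{play-only} variant of Algorithm~\ref{alg} uses $\Lambda=2/\eps$ and treats every block as a play block.

\begin{theorem}\label{thm:noslater}
Every sequence determines a set of $O\big(\eps^{-2}\log\frac{\log2m}{\eps}\big)$ exceptional scales with the following property. Run the play-only variant on a schedule $\cI$ of scale $k\ge k_0$. With probability at least $1-|\cI|\delta$, either $k$ is exceptional or
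\[
\sum_{I\in\cI\text{ feasible}}R(I)^+\le\eps N\qquad\text{and}\qquad\sum_{I\in\cI\text{ feasible}}V(I)^+\le\eps N.
\]
\end{theorem}

\section{Applications to repeated auctions}\label{sec:app}

In an auction market, the sequence faced by one bidder is produced by the others. Consider $A$ agents who move simultaneously. Each agent has its own schedule, of some scale at least $k_0$. Its functions $f_t$ and $g_t$ satisfy Condition~\ref{cond:margin} and may depend arbitrarily on the history and on the current actions of the other agents. All agents run Algorithm~\ref{alg} with the same parameters and independent randomness.

\paragraph{Markets with diverse horizons.}
Call two sequences \emph{$\sigma$-close} if their rewards and costs differ by at most $\sigma$ for every round and strategy. Suppose, for example, that agents have types, and that payoffs are Lipschitz in the empirical distribution of the other agents' actions within each type. Two agents of the same type then face $\sigma$-close sequences, with $\sigma$ inversely proportional to the size of the type.

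Lemma~\ref{lem:pack} holds for whatever sequence the market generates. The dynamics may cycle, but they can harm only a few scales.

\begin{theorem}\label{thm:market}
Outside an event of probability at most $\delta$ per campaign, every agent satisfies its constraints in every campaign, and the following hold. Let $r_j=\frac1N\sum_IR(I)^+$, where the sum is over the campaigns of agent $j$.
\begin{enumerate}
\item[(i)] Suppose that the agents of a type face pairwise $\sigma$-close sequences, and that no scale is used by more than a $1/n$ fraction of them. Then the average of $r_j$ over that type is at most
\[
3M/n+\eps+4\Lambda\sigma .
\]
\item[(ii)] Suppose instead that each agent has a reward and a cost function for each value of a market signal in a finite set $\Omega$, with one mixture having margin $\rho$ for all values. Suppose that each agent's sequence is $\sigma$-close to the one given by a common path of signals, which may depend on the play. If the agents' scales are independent and uniform over $n$ values, then, except with further probability $\delta$, the average of $r_j$ over all agents is at most
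\[
3M/n+\eps+4\Lambda\sigma+\sqrt{\frac{N\ln|\Omega|+\ln(1/\delta)}{2A}} .
\]
\end{enumerate}
\end{theorem}

In part (i), take $\sigma\le\eps/(4\Lambda)$ and $n=\lceil3M/\eps\rceil$ consecutive scales, and let each agent's campaigns cover $[N]$. Then, with high probability, every type has average per-round regret at most $3\eps$ with
\[
N=2^{k_0+n}=\Big(\frac{\log2m}{\rho\eps}\Big)^{O(1/\eps)}\cdot\mathrm{poly}(\kappa,\log A).
\]
The auction format and the constraints are arbitrary, and no monotonicity or convergence is assumed. Part (ii) allows all agents to be different.

\paragraph{Markets with a common horizon.}
Diversity of horizons cannot be dropped, even when a central planner chooses all actions.

\begin{theorem}\label{thm:ppad}
Consider markets with three actions, $m=1$, $\rho=1/2$, $\sigma=0$, and any positive number of agents per type. If all agents have the single campaign $[N]$, it is PPAD-hard to output a play, of any length $N$, in which the averages of $R^+$ and $V^+$ over each type are at most $N/400$. Under the PCP-for-PPAD conjecture, the same holds for any common partition of $[N]$ into campaigns, with $R^+$ and $V^+$ summed over campaigns and a smaller constant in place of $1/400$.
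\end{theorem}

A proof of the conjecture has been announced in~\cite{OAI}. We keep it as a hypothesis.

\paragraph{The offline optimum in second-price auctions.}
Let a budget-constrained bidder bid $x_tv_t$, where $v_t$ is its value and $x_t\in[0,1]$. The choice $x_t=1/(1+\lambda)$ maximizes $f_t-\lambda g_t$ whatever the competing bids are. No primal learning is needed, and our proofs apply with one-round cells and $c=0$ (taking $k_1\ge M_q$ in Lemma~\ref{lem:pack}). Then $U(I)$ is at least the utility of the best affordable set of items. Theorem~\ref{thm:main} therefore holds against the fully clairvoyant baseline of~\cite{BG}.

\paragraph{Fairness and ROI constraints.}
A quota on a group of users violates Condition~\ref{cond:margin} in any round where that group is absent. An ROI constraint violates it in any round that offers no profitable item. Theorem~\ref{thm:noslater} applies to both. It requires only that the targets be attainable over the campaign as a whole.

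\paragraph{Future research directions.}
For constant $m$ and $\rho$, Theorem~\ref{thm:main} and Proposition~\ref{prop:single} leave a gap of $\log(1/\eps)$. We also do not know whether the factor $\eps^{-2}$ in Theorem~\ref{thm:noslater} is necessary, or whether Theorem~\ref{thm:three} extends to adaptive adversaries under bandit feedback.

\appendix
\section{Omitted proofs}

\subsection{Proofs omitted from Section~\ref{sec:main}}\label{app:main}

Let $e(n)=2\kappa\sqrt{n\ln(2nQ/\delta)}+\sqrt{2n\ln m}$. Define $k_0$ as the least positive integer such that every $T>2^{k_0-1}$ satisfies
\begin{equation}\label{eq:burn}
T\ge\max\Big\{\frac{6Q\ell}{\gamma},\ \frac{\ell\ln(2/\delta)}{\gamma^2},\ 2^{M_Q}c\Big\}
\qquad\text{and}\qquad e(n)\le\frac{\rho n}2\ \text{ for all }n\ge\lfloor T/Q\rfloor .
\end{equation}
The second requirement is omitted for the play-only variant. For such $T$ we have $b\le2T/Q\le\gamma T$ and $c\le\Lambda\gamma T=\eps T/40$.

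We use three properties of $U$.
\begin{itemize}
\item[(U1)] $U(J\cup J')\ge U(J)+U(J')$ for adjacent intervals. Concatenate the plans and use the subadditivity of $\viol$.
\item[(U2)] $\max\{\OPT(J),-\Lambda|J|\}-c\le U(J)\le|J|$. For the lower bound, use constant plans. Under Condition~\ref{cond:margin}, $\OPT(J)\ge0$.
\item[(U3)] $U(J)\le U(J')+2\Lambda|J\setminus J'|$ for a subinterval $J'$. Restrict a plan to $J'$: each deleted round changes the reward and the violation by at most $1$.
\end{itemize}
For a union of cells $B$, let $U^\circ(B)$ be the supremum of $\sum_{t\in B}f_t(\pi_t)-\Lambda\viol(\sum_{t\in B}g_t(\pi_t))$ over plans that are constant on each cell. Every block satisfies
\begin{equation}\label{eq:cell}
U(B)\le U^\circ(B)\le|B| .
\end{equation}
Indeed, a plan $\pi$ is non-constant on fewer than $|\pi|$ cells. Making it constant on one cell lowers this objective by at most $2\ell(1+2\Lambda)\le c$.

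Under Condition~\ref{cond:margin}, the mixture $(\xi^\circ+\rho\xi)/(1+\rho)$ is feasible in every round for every $\xi$, as observed in~\cite{CCMRG}. Hence
\begin{equation}\label{eq:ratio}
U^\circ(B)\ge\frac\rho{1+\rho}\sum_{t\in B}f_t(\xi)\ge0 .
\end{equation}

\begin{lemma}\label{lem:play}
With probability at least $1-\delta/2$, the following holds for every $j\le Q$, where $\mathcal B$ is the set of play blocks among the first $j$ blocks:
\[
\sum_{B\in\mathcal B}F(B)-\Lambda\viol\Big(\sum_{B\in\mathcal B}G(B)\Big)\ge\sum_{B\in\mathcal B}U^\circ(B)-7\Lambda\gamma T .
\]
Condition~\ref{cond:margin} is not needed.
\end{lemma}

\begin{proof}
For a cell $C$ of a play block, let $r_C$ be the positive part of the regret of its RM. Set $r_C=0$ for the other cells. The utilities lie in $[-\Lambda,1+\Lambda]$, so $0\le r_C\le3\Lambda|C|$. By~\eqref{eq:rm} with $\eta=1/|C|$, the expectation of $r_C$ given the past is at most
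\[
3\Lambda\big(\kappa\sqrt{2|C|\ln|C|}+1\big)\le3\Lambda\gamma|C| .
\]
Since $\sum_C|C|^2\le2\ell T$, the Azuma--Hoeffding inequality and~\eqref{eq:burn} give, with probability at least $1-\delta/2$,
\[
\sum_Cr_C\le3\Lambda\gamma T+3\Lambda\sqrt{\ell T\ln(2/\delta)}\le6\Lambda\gamma T .
\]
We have $\langle\lambda_B,v\rangle\le\Lambda\viol(v)$ for every $v$. Comparing the RMs with any plan that is constant on cells therefore gives
\[
F(B)-\langle\lambda_B,G(B)\rangle\ge U^\circ(B)-\sum_{C\subseteq B}r_C .
\]
The payoffs of $\mathcal H$ lie in $[-\Lambda b,\Lambda b]$, so
\[
\sum_{B\in\mathcal B}\langle\lambda_B,G(B)\rangle\ge\Lambda\viol\Big(\sum_{B\in\mathcal B}G(B)\Big)-\Lambda b\sqrt{2Q\ln(m+1)} .
\]
The last term is at most $\Lambda\gamma T$, by $b\le2T/Q$ and the choice of $Q$. Adding the inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
In a recovery block $B$, the two regret bounds give, with probability at least $1-\delta/(2Q)$,
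\begin{equation}\label{eq:rec}
\max_iG_i(B)\le\sum_{t\in B}\langle\mu_t,g_t(\xi^\circ)\rangle+e(|B|).
\end{equation}
By Condition~\ref{cond:margin} and~\eqref{eq:burn}, the right-hand side is at most $-\rho|B|/2$. With probability at least $1-\delta$, this holds for all recovery blocks and the conclusion of Lemma~\ref{lem:play} holds. We work on that event.

Recovery blocks decrease every coordinate of $S$. A play block starts with $\max_iS_i\le-b$, and so ends with $S\le0$. Hence $V(I)\le0$.

Let $Y$ be the total length of the recovery blocks. The first block is one of them. Consider the moment just before the last one, and let $Z$ be the value of $\viol$ on the total cost of the play blocks so far. At that moment some $S_i$ exceeds $-b$, so
\[
-b<Z-\rho(Y-b)/2 .
\]
Lemma~\ref{lem:play} and~\eqref{eq:ratio} give $Z\le T/\Lambda+7\gamma T$. Using $b\le\gamma T$ and $\gamma\le1/(80\Lambda)$, we obtain
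\[
Y\le\frac2\rho\Big(\frac T\Lambda+10\gamma T\Big)\le\frac{9T}{4\rho\Lambda}=\frac{9\eps T}{32}.
\]
Rewards are nonnegative and $U^\circ(B)\le|B|$. Applying Lemma~\ref{lem:play} to all play blocks gives
\begin{equation}\label{eq:strong}
F(I)\ge\sum_{\text{all blocks }B}U^\circ(B)-Y-\frac{7\eps T}{40}\ge\sum_{\text{all blocks }B}U^\circ(B)-\frac{\eps T}2 .
\end{equation}
The two claimed bounds follow from~\eqref{eq:cell} and~\eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
We may assume $N>2^{k_1-1}$, since otherwise all the schedules in question are empty. Let $W_k$ be the maximum of $\sum_{J\in\cP}U(J)$ over partitions $\cP$ of $[N]$ into intervals of length at most $2^k$. The numbers $W_k$ are nondecreasing and at most $N$. Define
\[
w_k=\frac{W_k-W_{k-M_q}}{N}.
\]
Telescoping along each residue class modulo $M_q$ gives $\sum_{k\ge k_1}w_k\le M_q(1-W_{k_1-M_q}/N)$.

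We can partition $[N]$ into at most $2N/c$ intervals of length at most $2^{k_1-M_q}$. By (U2), $W_{k_1-M_q}\ge-(\Lambda+2)N$, and under Condition~\ref{cond:margin}, $W_{k_1-M_q}\ge-2N$. This proves the bounds on $\sum_kw_k$.

Now fix a schedule $\cI$ of scale $k$. Let $a=2^{k-M_q}\ge c$, and let $\cP$ attain $W_{k-M_q}$. For $I\in\cI$, let $\cP_I$ consist of the pieces of $\cP$ contained in $I$. Their union $I'$ is an interval with $|I\setminus I'|\le2a$. Put
\[
\Delta_I=U(I')-\sum_{J\in\cP_I}U(J).
\]
The campaigns are disjoint, so we may merge $\cP_I$ into $I'$ for all of them at once. The resulting partition has pieces of length at most $2^k$. Therefore $\sum_I\Delta_I\le w_kN$.

It remains to compare $\Gamma_q(I)$ with $\Delta_I$. Take any partition of $I$ into at most $q$ intervals $B$. Each $B$ consists of whole pieces of $\cP_I$ and at most two fragments of length at most $a$. By (U2), each fragment has value at least $-2\Lambda a$. Fewer than $q$ pieces of $\cP_I$ are cut by the partition, and each has value at most $a$. By (U1),
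\[
\sum_BU(B)\ge\sum_{J\in\cP_I}U(J)-5q\Lambda a .
\]
By (U3), $U(I)\le U(I')+4\Lambda a$. Thus $\Gamma_q(I)\le\Delta_I+9q\Lambda a$. Finally, $a\le2^{1-M_q}|I|\le\gamma|I|/(9q)$, so $9q\Lambda a\le\eps|I|/40$. Summing over $I$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:one}, we have $V(I)\le0$. By (U2) and $c\le\eps|I|/40$, we also have
\begin{equation}\label{eq:reg}
R(I)^+\le\Gamma_Q(I)+\frac{21}{40}\eps|I| .
\end{equation}
Take a union bound over $\cI$, and apply Lemma~\ref{lem:pack} to the realized sequence with $q=Q$ and $k_1=k_0$. For the bound in expectation, use $R(I)\le|I|$ on the failure event of each campaign.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Fix a length $T$ of scale $k$. The intervals of length $T$ split into $T$ schedules according to their starting round modulo $T$. By Theorem~\ref{thm:main}, the sum of $\E R(I)^+$ over all of them is at most $T(w_k+2/n)N$. There are at least $N/2$ such intervals, so a random one has $\E R(I)^+/T\le2w_k+4/n$. Averaging over the $n$ lengths gives $(6M+4)/n$.

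For a stationary process, take the expectation over the sequence. The law of $R(I)$ then does not depend on the starting round.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:lower}}

In both proofs it suffices to construct a random sequence whose expected per-round regret is strictly greater than $\eps$ at each scale in question. Indeed, concatenate many independent copies of it. Each campaign lies inside one copy, and the learner starts afresh in each campaign. By the law of large numbers, some realization has expected per-round regret above $\eps$ at all these finitely many scales.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Let $K=\lfloor1/(20\eps)\rfloor\ge8$ and $\beta=1/(2K)$. Let $P\ge2$ be the largest power of two with $P\le K/(8\rho)$. Let $r\ge4$ be the largest power of two with $K2^r\le m$. Let $L_1\ge2^{k_*}$ be a power of two large enough for the violation guarantee to apply, and set $L_{i+1}=64rPL_i$. The sequence has length $L_{K+1}$.

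There are $K$ independent \emph{gadgets}. Gadget $i$ divides time into \emph{phases} of length $L_i$, and groups them into \emph{epochs} of $P$ phases. Successive epochs use the coordinates $1,\dots,r$ cyclically. The gadget is live at the start of each epoch. At the end of each live phase it dies with probability $1/(2P)$, and then stays dead until the epoch ends.

For each coordinate $h$, the live phases that use $h$ receive the vectors $e_h,-e_h,e_h,\dots$ in order. Dead phases receive $0$. Let $d_{i,t}\in\mathbb R^r$ be the vector of gadget $i$ in round $t$. Because the signs alternate, the sum of $d_{i,t}$ over any interval has $\ell_1$ norm at most $rL_i$.

The strategies are $\bot$ and the tuples $x=(x^1,\dots,x^K)$ with $x^i\in\{0,1\}^r$. There is one constraint for each $i\in[K]$ and $\tau\in\{\pm1\}^r$, with duplicates added to reach $m$. The strategy $\bot$ has reward $0$ and all costs $-\rho$, so Condition~\ref{cond:margin} holds. Writing $\odot$ for the coordinatewise product, the other strategies have
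\[
f_t(x)=\frac12+\beta\sum_{i=1}^K\|x^i\odot d_{i,t}\|_1,\qquad g_{t,(i,\tau)}(x)=\langle\tau,x^i\odot d_{i,t}\rangle .
\]

Fix $j\in[K]$, a length $T=2^k\in[2L_j,rPL_j]$, and a campaign $I\in\cI_k$. Let $A_i$ be the number of rounds of $I$ in which gadget $i$ is live.

\emph{The learner's reward.} Let $Y$ count the plays of $\bot$ in $I$. Summing over the other rounds of $I$, let $D_i=\sum_tx_t^i\odot d_{i,t}$ and $n_i=\sum_t\|x_t^i\odot d_{i,t}\|_1$. Then
\[
F(I)=\frac{T-Y}2+\beta\sum_in_i\qquad\text{and}\qquad\|D_i\|_1\le\rho Y+V(I)^+\ \text{ for all }i .
\]
For $i<j$ we use $n_i\le A_i$. For $i>j$, the campaign lies inside one phase of gadget $i$, so $n_i=\|D_i\|_1$.

Now consider gadget $j$. The campaign meets at most $r$ consecutive epochs, and these use distinct coordinates. Fix one of them and number its phases inside $I$ as $1,\dots,p$. Let $Z_s$ be the contribution of the first $s$ phases to the corresponding coordinate of $D_j$, with $Z_0=0$. The live phases form a prefix, so this epoch contributes
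\[
\sum_{s\text{ live}}|Z_s-Z_{s-1}|\le2\sum_{s\text{ live}}|Z_s|
\]
to $n_j$. If the gadget dies at the end of phase $s$, then $Z_p=Z_s$. The coin that decides this is independent of everything that has happened through phase $s$. Hence
\[
\E|Z_p|\ge\frac1{2P}\,\E\sum_{s\text{ live}}|Z_s| .
\]
Summing over the epochs gives $\E n_j\le4P\,\E\|D_j\|_1$.

We have $4P\beta\le1/(4\rho)$ and $K\beta=1/2\le1/(4\rho)$. Therefore
\begin{equation}\label{eq:alg}
\E F(I)\le\frac{T-\E Y}2+\beta\sum_{i<j}\E A_i+\frac{\rho\,\E Y+\E V(I)^+}{2\rho}
=\frac T2+\beta\sum_{i<j}\E A_i+\frac{\E V(I)^+}{2\rho}.
\end{equation}

\emph{The baseline.} Let $x^i$ be the all-ones vector for $i<j$, and zero for $i>j$. Let $x^j$ select the coordinates of those epochs that meet $I$ and are live throughout. Each epoch is live throughout with probability at least $(1-\frac1{2P})^P\ge\frac12$. The expected reward of $x$ is thus at least $T/2+\beta\sum_{i<j}\E A_i+\beta T/2$.

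Each selected epoch has an even number of phases inside $I$, so the total costs of gadget $j$ vanish. All other total costs are at most $rL_{j-1}$, where $L_0=0$. Mixing $x$ with $\bot$, with weight $\omega=rL_{j-1}/(\rho T)$ on $\bot$, therefore gives a feasible mixture. Since $T\ge128rPL_{j-1}$ and $P>K/(16\rho)$, we have $\omega\le\beta/4$. So
\[
\E\,\OPT(I)\ge\frac T2+\beta\sum_{i<j}\E A_i+\frac{\beta T}4 .
\]
Together with~\eqref{eq:alg}, this yields $\E R(I)\ge T/(8K)-\eps T/2\ge2\eps T$.

\emph{Counting the scales.} Each $j$ supplies $\log(rP)$ scales, and different values of $j$ supply different scales. Moreover,
\[
rP\ge\max\Big\{8,\ \frac{K\log(m/K)}{32\rho}\Big\}\qquad\text{and}\qquad K\log(m/K)\ge\max\{K,\log m\}.
\]
Hence $K\log(rP)=\Omega\big(\frac1\eps\log\frac{\log2m}{\rho\eps}\big)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $K=\lfloor1/(600\eps)\rfloor$, and choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=1/(2K)$. Take a complete binary tree of height $K$ whose leaves are consecutive intervals of length $L$, a large power of two. Give the root a uniformly random angle. If a node has angle $\theta$, its children receive $\theta+\varphi$ and $\theta-\varphi$ in an independent uniformly random order. On a leaf with angle $\theta$, set
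\[
f_t(x)=x-\frac{x^2}2,\qquad g_t(x)=x-s_t,\qquad s_t=\frac12+\frac{\cos\theta}4 .
\]
The strategy $0$ has margin $1/4$.

Let $I$ be a node of height $h\in[K]$, with angle $\theta_I$ and length $T$. The mean of $s_t$ over $I$ is $s=\frac12+\frac14\cos^h\varphi\,\cos\theta_I$. The strategy $s$ is feasible. Expanding $f_t$ around $s$ gives
\[
R(I)\ge\frac12\sum_{t\in I}(x_t-s)^2-V(I)^+ .
\]
Let $\theta'$ be the angle of the left child. It is uniform. Given the entire left subtree, $\theta_I$ equals $\theta'+\varphi$ or $\theta'-\varphi$ with equal probability. The conditional variance of $s$ is therefore $\frac1{16}\cos^{2h}\varphi\,\sin^2\varphi\,\sin^2\theta'$. Since $\cos^{2h}\varphi\ge1/2$, its mean is at least $1/(128K)$.

In the first half of $I$ the learner sees only the left subtree. Hence $\E R(I)\ge T/(512K)-\E V(I)^+$, which exceeds $\eps T$ for large $L$.
\end{proof}

\subsection{Proof omitted from Section~\ref{sec:three}}\label{app:three}

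\paragraph{The combined algorithm.}
Let $\nu=\lfloor T/(HQ\ell)\rfloor$. In this subsection put $b=\nu\ell$ and $L=Qb$. Use $H$ periods of length $L$, each made of $Q$ blocks of $\nu$ cells of length $\ell$. Play arbitrarily in the remaining rounds, of which there are fewer than $HQ\ell$. Define
\[
D=\sqrt{2\ell b\ln\frac{(m+2)Q}{\delta}},\qquad p_0=\frac{6\Lambda D}{\eps b}.
\]
Then $p_0\ge1/\nu\ge1/T$ and $p_0T=\tilde O(\sqrt T)$. We take $T$ large enough that $p_0\le\eps/4$, $p_0L\ge2^{k_0}$ and $HQ\ell\le\eps T/4$.

Start with $z_1=p_0$. In period $h$, proceed as follows.
\begin{enumerate}
\item Let $\bar p_h=z_h/(1+z_h)$. Choose a multiple $p_h$ of $1/\nu$ with $p_0\le p_h-(1-\eps)\bar p_h\le2p_0$. Then $p_0\le p_h\le1-\eps/2$.
\item Select $p_h\nu$ cells uniformly at random from each block. Run a new copy of Algorithm~\ref{alg} on the selected rounds. Its blocks are exactly the selected parts of the $Q$ blocks, and its cells are the selected cells. Run a new copy of the base algorithm on the other rounds.
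\item Let $X_h$ and $Y_h$ be the average rewards per round of Algorithm~\ref{alg} and of the base algorithm. Set $d_h=X_h-Y_h\in[-1,1]$ and $z_{h+1}=z_h(1+\eps d_h)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Combining the two algorithms.} We have
\[
\ln(1+z_{h+1})-\ln(1+z_h)=\ln(1+\eps\bar p_hd_h)\le\eps\bar p_hd_h .
\]
Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\ln p_0\ge-\eps^2H$, we also have $\ln z_{H+1}\ge\eps\sum_hd_h-2\eps^2H$. Hence
\[
\sum_h\bar p_hd_h\ge\Big(\sum_hd_h-2\eps H\Big)^+-\frac{p_0}\eps,
\qquad\text{and so}\qquad
\sum_hp_hd_h\ge\Big(\sum_hd_h-3\eps H\Big)^+-3p_0H .
\]
The reward in period $h$ is $L(Y_h+p_hd_h)$. Therefore
\begin{equation}\label{eq:prod}
F(I)\ge\max\Big\{L\sum_hY_h,\ L\sum_hX_h-3\eps T\Big\}-3p_0T .
\end{equation}

\emph{Sampling.} Fix numbers in $[-1,1]$, one for each round of a block. By Hoeffding's inequality for sampling without replacement, their sum over the selected cells exceeds $p_h$ times their total by more than $D$ with probability at most $e^{-D^2/(2\ell b)}=\delta/((m+2)Q)$. The same holds for deviations below.

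\emph{Proof of (i).} Apply the sampling bound to the targets. Together with Condition~\ref{cond:base}, it gives, with probability $1-O(\delta)$,
\[
(1-p_h)LY_h\ge(1-p_h)\sum_{t\in\text{period }h}a_t-QD-E .
\]
Divide by $1-p_h\ge\eps/2$, sum over $h$, and use~\eqref{eq:prod}. This gives
\[
F(I)\ge\sum_{t\in I}a_t-HQ\ell-\frac{2H(QD+E)}{\eps}-3p_0T=\sum_{t\in I}a_t-\tilde O(E+\sqrt T).
\]
The base algorithm contributes at most $HE$ to the violation, and the remaining rounds contribute at most $HQ\ell$. Each copy of Algorithm~\ref{alg} has $S\le0$ at its start and after every play block. Apply~\eqref{eq:rec} with the feasible mixture in place of $\xi^\circ$, using the Azuma--Hoeffding inequality in the i.i.d.\ case. With probability $1-O(\delta)$, each of the at most $Q$ recovery blocks adds at most $\tilde O(\sqrt T)$ to every coordinate of $S$. This proves the violation bound.

\emph{Proof of (ii).} For each block $B$, fix a plan that is constant on cells and attains $U^\circ(B)$ up to an additive $1$. Since the sequence is oblivious, this plan does not depend on the sample. Apply the sampling bound to its rewards and to its $m$ costs. With probability at least $1-\delta$, the selected part $B'$ of every block $B$ of period $h$ satisfies
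\[
U^\circ(B')\ge p_hU^\circ(B)-1-(1+\Lambda)D\ge p_hU(B)-3\Lambda D\ge p_h\big(U(B)-\eps b/2\big).
\]
Now apply~\eqref{eq:strong} to the selected rounds and divide by $p_h$. With probability $1-O(\delta)$, we get $LX_h\ge\sum_BU(B)-\eps L$, where the sum is over the blocks of period $h$.

Treat the remaining rounds as one more block, whose value is at most $\eps T/4$. Then~\eqref{eq:prod} gives $F(I)\ge U(I)-\Gamma_{HQ+1}(I)-5\eps T$, and (ii) follows from (U2).

For the last claim, apply Lemma~\ref{lem:pack} with $q=\lceil\eps^{-2}\ln N\rceil Q+1$ and the least admissible $k_1$. Since $T\ge c$, at most $M_q$ relevant scales lie below $k_1$. Set $w_k=1$ for those. Then $\sum_kw_k\le4M_q$, which is the stated bound.
\end{proof}

\subsection{Proof omitted from Section~\ref{sec:noslater}}

\begin{proof}[Proof of Theorem~\ref{thm:noslater}]
Apply Lemma~\ref{lem:pack} with $q=Q$ and $k_1=k_0$, and call $k$ exceptional if $w_k>\eps/2$. There are at most $2(\Lambda+3)M_Q/\eps$ such scales, which is the stated number.

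By Lemma~\ref{lem:play}, \eqref{eq:cell} and (U2), with the stated probability every campaign satisfies
\[
F(I)-\Lambda V(I)^+\ge\OPT(I)-\Gamma_Q(I)-\eps|I|/5 .
\]
If $I$ is feasible, then $\OPT(I)\ge0$. Hence
\[
R(I)^+\le\Gamma_Q(I)+\eps|I|/5\qquad\text{and}\qquad\Lambda V(I)^+\le|I|+\Gamma_Q(I)+\eps|I|/5 .
\]
At a scale that is not exceptional, $\sum_I(\Gamma_Q(I)+\eps|I|/5)\le\eps N$. Both claims follow, since $\Lambda=2/\eps$.
\end{proof}

\subsection{Proofs omitted from Section~\ref{sec:app}}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
For each agent, the rest of the market is an adaptive environment. So, outside an event of probability $\delta$ per campaign, every campaign satisfies $V(I)\le0$ and~\eqref{eq:reg}.

For two $\sigma$-close sequences, the values $U(J)$ differ by at most $2\Lambda\sigma|J|$, and the gaps $\Gamma_Q(I)$ differ by at most $4\Lambda\sigma|I|$. Suppose that agent $j$ has scale $k_j$, and that its sequence is $\sigma$-close to a reference sequence with numbers $w_k$. By~\eqref{eq:reg}, Lemma~\ref{lem:pack}, and the trivial bound $r_j\le1$,
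\[
r_j\le\min\{1,w_{k_j}\}+\eps+4\Lambda\sigma .
\]

For (i), use the realized sequence of one agent as the reference for its whole type. The average of $w_{k_j}$ over the type is at most $\frac1n\sum_kw_k\le3M/n$.

For (ii), fix a path of signals. It determines a reference sequence for each agent $j$, and hence numbers $w^j_k$. The variables $\min\{1,w^j_{k_j}\}$ are independent, lie in $[0,1]$, and have mean at most $3M/n$. Apply Hoeffding's inequality and take a union bound over the $|\Omega|^N$ paths. The resulting bound holds in particular for the realized path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives each node the value $0$, $1$ or ``undefined'', subject to two rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
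\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-hard~\cite[Theorem~2.1]{Pure}.

\emph{The market.} Create one type for each node $v$, with a parameter $\theta_v\in\{0.6,0.8\}$. The three actions have the (reward, usage) pairs $(0,0)$, $(0.95,\theta_v)$ and $(1,\theta_v+0.1)$. Let $y_{v,t}$ be the fraction of type $v$ that plays the third action in round $t$. The cost of an action is its usage minus the supply $(1+z_{v,t})/2$, where $z_{v,t}\in[0,1]$ is defined as follows.
\begin{itemize}
\item If $v$ is the output of a NOR gate with inputs $u,u'$, then $z_{v,t}=1-(y_{u,t}+y_{u',t})/2$ and $\theta_v=0.8$.
\item If $v$ is an output of a PURIFY gate with input $u$, then $z_{v,t}=y_{u,t}$. The first output has $\theta_v=0.6$ and the second has $\theta_v=0.8$.
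\end{itemize}
The first action has margin $1/2$, and agents of the same type face identical functions.

\emph{Behavior of one type.} Fix a common campaign. Let $y_v$ and $z_v$ denote time averages, and let $s=(1+z_v)/2$. Suppose that the average per-round regret and violation of type $v$ are at most $1/400$.

If $s\ge\theta_v+0.1$, the third action is feasible. Then $0.05(1-y_v)\le1/400$, so $y_v\ge0.9$.

If $s\le\theta_v$, a feasible mixture of the first two actions earns $0.95s/\theta_v$ per round. Every action has reward at most $0.95/\theta_v$ times its usage, and the third falls short of this by at least $0.068$. The average usage is at most $s+1/400$, and $0.95/\theta_v\le1.6$. Hence $0.068\,y_v\le2.6/400$, so $y_v\le0.1$.

\emph{Decoding.} Give $v$ the value $0$ if $y_v\le0.1$, the value $1$ if $y_v\ge0.9$, and ``undefined'' otherwise. By the previous step, a node with $\theta_v=0.8$ is $0$ when $z_v\le0.6$ and is $1$ when $z_v\ge0.8$. A node with $\theta_v=0.6$ is $0$ when $z_v\le0.2$ and is $1$ when $z_v\ge0.4$.

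In a NOR gate, two inputs equal to $0$ give $z_v\ge0.9$, and an input equal to $1$ gives $z_v\le0.55$. In a PURIFY gate, an input in $\{0,1\}$ is copied to both outputs. For any input, either $y_u\ge0.4$ and the first output is $1$, or $y_u<0.4$ and the second output is $0$. All gates are therefore satisfied, which proves the first claim.

\emph{Repeated campaigns.} Suppose that the total positive regret and violation, averaged over each type, are at most $\eps_0N$. Then in some campaign $I$, the average of $(R(I)^++V(I)^+)/|I|$, taken within each type and then over types, is at most $2\eps_0$. By Markov's inequality, all but an $800\eps_0$ fraction of the types meet the threshold $1/400$ in $I$. Each gate has at most two outputs, so decoding $I$ satisfies all but a $1600\eps_0$ fraction of the gates. The PCP-for-PPAD conjecture is equivalent to the PPAD-hardness of satisfying all but some constant fraction of the gates of \textsc{Pure-Circuit}~\cite[Theorem~2.2]{PCP}. Taking $\eps_0$ small enough proves the second claim.
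\end{proof}

\end{document}
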